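# Tight Analysis of Asynchronous Federated Learning: How Common Divisors of Client Periods Couple Delay, Compression, and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL), delay amplifies the effect of data heterogeneity. For the frameworks AsynFL and AsynFLC-EF, Yang, Hou and Wu bound this amplification by the square of the maximum delay, times a compression factor when error feedback (EF) is used. We determine its exact order when client $i$ reports every $\tau_i$ rounds, for every choice of the periods. Without compression, it is the largest eigenvalue of the matrix $(\gcd(\tau_i,\tau_j)^2-1)/n$, where $n$ is the number of clients. If the periods are merely distinct, this is smaller than the known bound by a factor of order at least $n/\log\log n$, and the double logarithm is sharp. We then construct convex examples in which Top$_k$ with EF synchronizes the clients and destroys this gain. For distinct periods of comparable size and exact gradients, keeping at most half of the coordinates multiplies the worst-case total upload needed for high accuracy by $\Omega(\sqrt{n/\log\log n})$, however the constant learning rates are tuned.

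## I. Introduction

Asynchronous FL lets clients train without interruption and report to the server at their own pace. To save bandwidth, each report can be compressed, with EF carrying the discarded part over to the next report. Both mechanisms hold back part of each client's progress. When the data are heterogeneous, the withheld parts pull the server model away from the trajectory of gradient descent.

Yang, Hou and Wu [1] analyze this effect for a full-precision framework, AsynFL, and for its compressed version with EF, AsynFLC-EF. Let $\alpha$ be the effective learning rate, $L$ the smoothness constant and $\sigma_g^2$ the data heterogeneity. We call the coefficient of $\alpha^2L^2\sigma_g^2$ in a convergence bound the *coupling*. On periodic schedules with largest period $\tau$, the couplings in [1] have order $\tau^2$ for AsynFL and $\tau^2/\gamma^2$ for AsynFLC-EF, where $\gamma$ is the compression coefficient. These bounds suggest that only the size of the delays matters, and that moderate compression costs a constant factor.

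In this paper, we show that both suggestions can fail by a factor of order $n$. Our contributions are as follows.

(1) For every profile of periods, we prove a non-convex convergence bound whose coupling, at the global learning rate chosen in [1], is
$$\Gamma=\frac1n\lambda_{\max}\Big(\big[\gcd(\tau_i,\tau_j)^2-1\big]_{i,j}\Big)+\frac{1-\gamma}{\gamma^2}\cdot\frac1n\sum_{i=1}^n\tau_i^2 .$$
The algorithm and the assumptions on the losses are those of [1].

(2) We determine the largest possible value of the first term over distinct periods. It is $\Theta(\tau^2\log\log n/n)$.

(3) We prove a matching lower bound for every profile and every Top$_k$ compressor, including the identity. With exact gradients and optimal learning rates, the worst-case error after $T$ rounds is therefore $\Theta\big((L\triangle\sigma_g\sqrt\Gamma/T)^{2/3}\big)$ for large $T$, where $\triangle$ bounds the initial gap.

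## II. Related Work

### A. Convergence Analysis of Asynchronous FL

The closest work is [1]. Earlier, Basu et al. [2] analyzed asynchronous local steps with EF under bounded gradients, also with a quadratic dependence on the maximum delay. Both analyses cover general schedules. We study fixed client speeds, as in the fixed computation model [3], and obtain exact orders.

Fraboni et al. [4] weight updates by computation time. Mahran et al. [5] recently proved non-convex guarantees for such weighting when, of any two periods, one divides the other. In our normalization their coupling is at least of order $\tau^2$. Methods that keep a table of gradients, such as [6], avoid the heterogeneity term by changing the algorithm.

For finite sums, random reshuffling improves the analogous term of cyclic gradient descent by a factor $n$ [7], [8]. Koloskova et al. [9] treat general data orders through partial sums of gradient deviations over time windows. We also work with windows, but our gain comes from a deterministic schedule that needs no coordination.

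### B. Gradient Compression and EF

EF originates in [10], and its analysis through a virtual sequence goes back to [11]. EF21 [12] removes the dependence on heterogeneity with a different recursion. Huang et al. [13] prove lower bounds for synchronous compressed optimization, and Berg Thomsen et al. [14] give tight analyses of synchronous EF methods. These works do not address interference between clients with different periods.

### C. GCD Sums

The link between sawtooth functions and greatest common divisors is due to Franel [15]. For $n$ distinct integers and the kernel $\gcd(u,v)^2/(uv)$, Gál [16] showed that the extremal average row sum has order $(\log\log n)^2$. Lewko and Radziwiłł [17] proved the same for the largest eigenvalue. Our problem leads to the smaller kernel $\gcd(u,v)^2/\max(u,v)^2$. We adapt their random multiplicative method and Gál's construction to obtain the order $\log\log n$.

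## III. Asynchronous FL Framework

The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_\xi F_i(x;\xi)$.

### A. AsynFL

**Definition 1 (Periodic Participation).** Client $i$ has an integer period $\tau_i\ge1$ and an integer offset $o_i$. It participates at the times $t\ge1$ with $t\equiv o_i \pmod{\tau_i}$. For $t\in\mathbb Z$, its *age* is $a_i(t)=(t-o_i)\bmod\tau_i$, and we put $s_i(t)=t-a_i(t)$.

All clients start at $x_0$. In each round $t\ge0$, every client takes $K$ local steps
$$x^{(i)}_{t,l+1}=x^{(i)}_{t,l}-\eta\nabla F_i\big(x^{(i)}_{t,l};\xi^{(i)}_{t,l}\big),\qquad 0\le l<K .$$
Let $S_t$ be the set of clients that participate at time $t+1$. Each of them sends the difference $\Delta^{(i)}_t$ between its local model and the last model it received. The server sets
$$x_{t+1}=x_t+\frac{\eta_g}{n}\sum_{i\in S_t}\Delta_t^{(i)} .$$
Clients in $S_t$ restart from $x_{t+1}$. The others continue from their local models. The effective learning rate is $\alpha=\eta\eta_gK$.

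### B. AsynFLC-EF

**Definition 2 (Biased Compressor).** A map $\mathcal C$ is $\gamma$-contractive, $0<\gamma\le1$, if $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\gamma)\|x\|^2$ for all $x$.

Top$_k$ keeps $k$ coordinates of largest magnitude, with ties broken arbitrarily. It has $\gamma=k/d$.

In AsynFLC-EF, client $i$ stores a residual, initially zero. When it participates, it sends $\mathcal C(\Delta^{(i)}_t+e^{(i)}_t)$ in place of $\Delta_t^{(i)}$ and sets
$$e^{(i)}_{t+1}=\Delta^{(i)}_t+e^{(i)}_t-\mathcal C\big(\Delta^{(i)}_t+e^{(i)}_t\big).$$
In other rounds the residual is unchanged. AsynFL is the case $\gamma=1$.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\triangle$.

**Assumption 2 (Bounded Variance).** Stochastic gradients are unbiased, with variance at most $\sigma^2$. Each gradient and each compression uses fresh randomness. For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

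**Definition 3 (Coupling).** Let $\tau=\max_i\tau_i$, which we assume is at least $2$. Let $\tau_{\rm rms}^2=\frac1n\sum_i\tau_i^2$ and $G_{ij}=\gcd(\tau_i,\tau_j)^2-1$. Define
$$\Lambda=\frac{\lambda_{\max}(G)}n,\qquad \chi=\frac{\sqrt{1-\gamma}}{\gamma},\qquad \Gamma=\Lambda+\chi^2\tau_{\rm rms}^2 .$$

The matrix $G$ is positive semidefinite by Lemma 1 in Appendix A. Hence $(\tau^2-1)/n\le\Lambda\le\tau_{\rm rms}^2$. As in [1], the error is
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### B. Convergence Analysis of AsynFL and AsynFLC-EF

The proof of the following theorem is given in Appendices A and B.

**Theorem 1 (Upper Bound).** There is an absolute constant $c>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $\eta_g\ge1$, $T\ge\tau^2$ and $\alpha L\le c\min\{\tau^{-3/2},\gamma/\tau\}$. Then, for all offsets and every $\gamma$-contractive compressor,
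$$\begin{aligned}\mathcal E_T\lesssim{}&\frac{\triangle}{\alpha T}+\frac{\alpha L\sigma^2}{nK}+\alpha^2L^2\Big(\Gamma+\frac{\tau_{\rm rms}^2}{\eta_g^2}\Big)\sigma_g^2\\&+\alpha^2L^2\Big(\frac{1-\gamma}\gamma+\frac1{\eta_g^2}\Big)\frac{\tau_{\rm rms}\sigma^2}K+\frac{\alpha L\tau^2\sigma_g^2}T .\end{aligned}$$

Up to its absolute constant, the learning-rate condition follows from the condition $\alpha L\lesssim\gamma\tau^{-3/2}$ of [1]. The terms with $1/\eta_g^2$ come from local drift, and the last term is a start-up cost. When $\eta_g\ge\sqrt n$, we have $\tau_{\rm rms}^2/\eta_g^2\lesssim\Lambda$. Substituting the learning rates of [1] therefore gives the following bound.

**Corollary 1.** With $\eta=1/(K\sqrt T)$, $\eta_g=\sqrt{Kn}$ and $T$ sufficiently large,
$$\mathcal E_T\lesssim\frac{\triangle+L\sigma^2}{\sqrt{TKn}}+\frac{L^2Kn\,\Gamma\sigma_g^2}T+\Big(\frac1K+\frac{n(1-\gamma)}\gamma\Big)\frac{L^2\tau_{\rm rms}\sigma^2}T .$$

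**Why common divisors appear.** Unreported work displaces the server model by approximately $\frac\alpha n\sum_ia_i(t)\nabla f_i$. The time average of this displacement is a harmless shift, so only its fluctuation matters. At equal offsets, the covariance of $a_i$ and $a_j$ is exactly $G_{ij}/12$.

### C. The Effect of Distinct Periods

Equal periods give $\Lambda=\tau^2-1$, and pairwise coprime periods give $\Lambda=(\tau^2-1)/n$. The next theorem shows that distinct periods are almost as good as coprime ones. It is proved in Appendix C.

**Theorem 2 (Extremal Coupling).** Let $1\le m\le n$. If no period is shared by more than $m$ clients, then
$$\Lambda\lesssim\frac mn\,\tau^2\log\log\frac{16n}m .$$
For every $m$ and $n$, some such profile, with all periods in $[\tau/4,\tau]$, satisfies the reverse inequality.

**Comparison with prior studies.** For AsynFL with distinct periods, the heterogeneity term in Corollary 1 is $O(L^2K\tau^2\sigma_g^2\log\log(16n)/T)$. On the same schedules, the term in [1] has order $L^2Kn\tau^2\sigma_g^2/T$. Differences in device speed thus cancel most of the interaction between delay and data heterogeneity.

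### D. Lower Bounds

The proof of the following theorem is given in Appendix D.

**Theorem 3 (Lower Bound).** Fix $n\ge3$, any periods, and $\mathcal C=\mathrm{Top}_k$ on $\mathbb R^d$ with $\gamma=k/d\in(0,1]$. There are $a_0>0$ and $T_0$, depending only on these data, with the following property. For all $L,\triangle,\sigma_g,\eta,\eta_g>0$, $K\ge1$ and $T\ge T_0$, there are offsets and convex losses satisfying Assumptions 1 and 2 with $\sigma=0$ such that
$$\mathcal E_T\gtrsim\min\Big\{\frac\triangle{\alpha T},L\triangle\Big\}+\min\{\alpha L,a_0\}^2\,\Gamma\sigma_g^2 .$$
For $k=d$, one can take $a_0\asymp\tau^{-3}$ and $T_0\asymp\tau^2$.

**Corollary 2 (Exact Rate).** In the setting of Theorem 3, for all sufficiently large $T$,
$$\inf_{\eta,\eta_g>0}\ \sup\ \mathcal E_T\asymp\Big(\frac{L\triangle\sigma_g\sqrt\Gamma}T\Big)^{2/3}.$$
The supremum is over all offsets and all instances that satisfy Assumptions 1 and 2 with $\sigma=0$.

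*Proof.* Let $\alpha_*=(\triangle/(L^2\Gamma\sigma_g^2T))^{1/3}$. For the upper bound, apply Theorem 1 with $\alpha=\alpha_*$ and $\eta_g=\sqrt n$. Its last term decays as $T^{-4/3}$. For the lower bound, use the first term of Theorem 3 if $\alpha\le\alpha_*$, and the second term otherwise. ∎

**Table I.** Order of the coupling for periods in $[\tau/4,\tau]$ and worst-case offsets.

| Result | Periods | AsynFL | AsynFLC-EF, Top$_k$, $\gamma\le1/2$ |
|---|---|---|---|
| [1] | any | $O(\tau^2)$ | $O(\tau^2/\gamma^2)$ |
| This paper | equal | $\Theta(\tau^2)$ | $\Theta(\tau^2/\gamma^2)$ |
| This paper | distinct, worst profile | $\Theta(\tau^2\log\log n/n)$ | $\Theta(\tau^2/\gamma^2)$ |
| This paper | pairwise coprime | $\Theta(\tau^2/n)$ | $\Theta(\tau^2/\gamma^2)$ |

**The effect of EF.** Under Top$_k$, a coordinate with a small gradient accumulates until it crosses a threshold. Its release period is set by the data. Clients with unrelated reporting periods can therefore release their residuals together, and the cancellation behind Theorem 2 is lost.

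This has a cost in communication. By Corollary 2, reaching $\mathcal E_T\le\epsilon$ takes $\Theta(L\triangle\sigma_g\sqrt\Gamma\,\epsilon^{-3/2})$ rounds as $\epsilon\to0$. Take distinct periods in $[\tau/4,\tau]$ and $\gamma\le1/2$. Compression multiplies the number of rounds by $\Omega(\gamma^{-1}\sqrt{n/\log\log n})$, while it multiplies the length of each message by $\gamma$. The worst-case number of uploaded coordinates thus grows by a factor $\Omega(\sqrt{n/\log\log n})$.

**Scope.** The results concern periodic schedules, constant learning rates and the criterion $\mathcal E_T$. The lower bound is for the two frameworks above, and it does not apply to other algorithms or to averaged models. For $k<d$, our $a_0$ and $T_0$ can depend on the least common multiple of the periods, so the required horizon may be very long. We do not claim that the terms involving $\sigma$ are tight.

## V. Conclusion

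For periodic clients, one explicit quantity $\Gamma$ determines how delay and Top$_k$ compression amplify data heterogeneity in AsynFL and AsynFLC-EF. The full-precision coupling of [1] is tight for equal periods. For distinct periods it improves by a factor of order at least $n/\log\log n$, and this guarantee is best possible. The compressed coupling of [1] cannot be improved for any periods of comparable size once $\gamma\le1/2$.

## Appendix A: Two Lemmas on Client Ages

Let $g=(g_1,\dots,g_n)$ be vectors in a real Hilbert space, and put $|g|^2=\frac1n\sum_i\|g_i\|^2$. Define
$$\psi_i(t)=a_i(t)-\frac{\tau_i-1}2,\qquad R_g(t)=\frac1n\sum_i\psi_i(t)g_i .$$
Let $\mathcal V(g)$ be the mean of $\|R_g(t)\|^2$ over a common period.

We use the two-sided large sieve. If the real numbers $\omega_r$ are $\delta$-separated modulo $1$ and $I$ consists of $N$ consecutive integers, then
$$\bigg|\sum_{t\in I}\Big|\sum_rc_re^{2\pi\mathrm i\omega_rt}\Big|^2-N\sum_r|c_r|^2\bigg|\le\delta^{-1}\sum_r|c_r|^2 .\tag{1}$$
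This follows by summing the geometric series and applying the Montgomery–Vaughan inequality [18, Theorem 1]:
$$\Big|\sum_{r\ne s}\frac{c_r\bar c_s}{\sin\pi(\omega_r-\omega_s)}\Big|\le\delta^{-1}\sum_r|c_r|^2 .$$

**Lemma 1 (Age Fluctuations).** We have $\mathcal V(g)\le\Lambda|g|^2/12$. If all offsets are equal, then $\mathcal V(g)=\frac1{12n^2}\sum_{i,j}G_{ij}\langle g_i,g_j\rangle$. For any interval $I$ of $N$ integers and any vector $z$,
$$\sum_{t\in I}\|R_g(t)\|^2\le(N+\tau^2)\mathcal V(g),\qquad\sum_{t\in I}\|R_g(t)+z\|^2\ge(N-\tau^2)\mathcal V(g).$$

*Proof.* Take $t$ uniform over a common period, and let $h=\gcd(\tau_i,\tau_j)$. Given $t\bmod h$, the ages of $i$ and $j$ are independent, by the Chinese remainder theorem. The conditional mean of $\psi_i$ is $((t-o_i)\bmod h)-(h-1)/2$, which has variance $(h^2-1)/12$. The same holds for $j$. Hence $|\mathbb E\psi_i\psi_j|\le G_{ij}/12$, and $\mathbb E\psi_i\psi_j=G_{ij}/12$ at equal offsets. This proves the first two claims.

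The function $R_g$ has mean zero. The frequencies of $R_g+z$ are fractions with denominators at most $\tau$, so they are $\tau^{-2}$-separated. Apply (1) to each coordinate in an orthonormal basis. ∎

Clients read the model only when they participate, and these times are correlated with $R_g$. The next lemma shows that this costs only a constant factor. Put
$$w(s)=\frac1n\sum_i\tau_i\mathbf 1[a_i(s)=0],\qquad A_g(t)=\frac1\tau\sum_{t-3\tau<s\le t}w(s)\|R_g(s)\| .$$

**Lemma 2 (Fluctuations Seen by Clients).** For any interval $I$ of $\tau^2$ integers, $\sum_{t\in I}A_g(t)^2\lesssim\tau^2\Lambda|g|^2$.

*Proof.* Let $F=\|R_g\|$, $D=\frac1n\sum_i\psi_i$ and $J=(t-3\tau,t]$. Since $w(s)=1+D(s-1)-D(s)$, summation by parts gives
$$\tau A_g(t)=\sum_{s\in J}F(s)+(DF)(t-3\tau)-(DF)(t)+\sum_{s\in J}D(s-1)\big(F(s)-F(s-1)\big).$$
We have $F\le\tau|g|/2$ and
$$|F(s)-F(s-1)|\le\frac1n\sum_i\|g_i\|\big(1+\tau_i\mathbf 1[a_i(s)=0]\big).$$
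For each $i$, the weights $1+\tau_i\mathbf 1[a_i(s)=0]$ sum to at most $7\tau$ over $J$. Cauchy–Schwarz over the pairs $(i,s)$, with these weights, yields
$$A_g(t)^2\lesssim\frac1\tau\sum_{s\in J}F(s)^2+|g|^2\Big(D(t)^2+D(t-3\tau)^2+\frac1\tau\sum_{s\in J}(1+w(s))D(s-1)^2\Big).\tag{2}$$

Lemma 1 with all $g_i=1$ shows that every interval of $\tau^2$ integers contains a point where $D^2\le\Lambda$. Choose two such points $p<q$ with $q-p\le6\tau^2$ and $[t-3\tau,t]\subseteq[p,q]$ for all $t\in I$.

For real $a,b$ with $a-b\ge-1$, we have
$$(a-b)_+\,a^2\le\tfrac43(a^3-b^3)+2(a^2+b^2),$$
because $\frac34a^2\le a^2+ab+b^2\le\frac32(a^2+b^2)$. Take $a=D(s-1)$ and $b=D(s)$, so that $a-b=w(s)-1\ge-1$ and $1+w(s)\le2+(a-b)_+$. The cubes telescope. Using Lemma 1 and $|D|\le\tau$, we get
$$\sum_{p<s\le q}(1+w(s))D(s-1)^2\lesssim|D(p)|^3+|D(q)|^3+\sum_{p\le s\le q}D(s)^2\lesssim\tau^2\Lambda .$$
Now sum (2) over $t\in I$. Each $s$ lies in at most $3\tau$ windows $J$, and Lemma 1 bounds the remaining terms. ∎

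## Appendix B: Proof of Theorem 1

Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. All such norms below are finite, because the gradients are Lipschitz. Set
$$\hat\sigma=\frac\sigma{\sqrt{nK}},\qquad\theta=\frac\tau\gamma,\qquad\mu=e^{-1/(2\theta)},\qquad\kappa=\alpha L\theta\le c,\qquad H_0=\sqrt{\sigma_g^2+2L\triangle}.$$
Let $u_r^i=\frac1K\sum_l\nabla f_i(x^{(i)}_{r,l})$, and let $\zeta_r^i$ be the average gradient noise of client $i$ in round $r$. The noises of different steps are orthogonal martingale differences. For $r<0$, set $x_r=x^{(i)}_{r,l}=x_0$ and $\zeta^i_r=e_r^{(i)}=0$. Write $\bar\zeta_r$ and $\bar e_r$ for averages over clients.

**Step 1: a centered virtual sequence.** Let $Z_i$ be the sum of independent uniform variables on $\{0,\dots,\tau_i-1\}$ and $\{0,\dots,\tau-1\}$. Only its law is used. Define
$$y_t=x_0-\frac\alpha n\sum_i\sum_{0\le r<t}(u_r^i+\zeta_r^i)+\frac\alpha n\sum_i\sum_{m\ge1}\Pr[Z_i\ge m]\,u^i_{t-m}.$$
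Then $y_t=y_0$ for $t\le0$, and $\|y_0-x_0\|\le\alpha\tau H_0$. For $t\ge0$,
$$y_{t+1}=y_t-\alpha(v_t+\bar\zeta_t),\qquad v_t=\frac1n\sum_i\sum_{m\ge0}\Pr[Z_i=m]\,u^i_{t-m}.\tag{3}$$
The messages of a client sum to its completed local updates minus its residual. Therefore, for every integer $s$,
$$x_s-y_s=\frac\alpha n\sum_i\sum_{m\ge1}\big(\mathbf 1[m\le a_i(s)]-\Pr[Z_i\ge m]\big)u^i_{s-m}+\frac\alpha n\sum_i\sum_{m=1}^{a_i(s)}\zeta^i_{s-m}-\eta_g\bar e_s+b_s.\tag{4}$$
Here $b_s$ removes the negative rounds counted by the indicator. It satisfies $\|b_s\|\le\alpha\tau H_0$ and vanishes for $s\ge\tau$.

**Step 2: auxiliary sequences.** For $t\ge0$, define
$$N_t=\|\nabla f(y_t)\|_*,\quad V_t=\|v_t\|_*,\quad E_t=\|v_t-\nabla f(y_t)\|_*,\quad z_t=\frac1{nK}\sum_{i,l}\|x^{(i)}_{t,l}-y_t\|_*,$$
and extend these sequences by zero to $t<0$. Let $t'=\tau^2\lfloor t/\tau^2\rfloor$, and put
$$\bar z_t=\frac1\tau\sum_{m=0}^{2\tau-1}z_{t-m},\qquad Q_t=\gamma\sum_{j\ge0}\mu^{j\tau}\bar z_{t-j\tau},\qquad Y_t=\alpha\sum_{j\ge1}\mu^{j/2}V_{t-j}+\alpha\sqrt\theta\,\hat\sigma,$$
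$$W_t=\|y_t-y_{t'}\|_*,\qquad B_t=\alpha\tau H_0\mathbf 1[t<5\tau],$$
$$M_t=\alpha\theta N_t+Y_t+\kappa Q_t+\alpha\tau LW_t+B_t .$$
The sequence $M_t$ will collect all remainder terms. By (3), for $m\ge0$,
$$\|y_{t-m}-y_t\|_*\le\alpha\sum_{j=1}^mV_{t-j}+\alpha\sqrt m\,\hat\sigma\lesssim\mu^{-m/2}Y_t.\tag{5}$$
Also, $\sum_{m\ge0}\mu^mz_{t-m}\le\theta Q_t$. Smoothness and (5) give
$$\frac\alpha{nK}\sum_{i,l}\sum_{0\le r\le t}\mu^{t-r}\big\|\nabla f_i(x^{(i)}_{r,l})-\nabla f_i(y_t)\big\|_*\lesssim\kappa(Q_t+Y_t)\lesssim M_t.\tag{6}$$
Note that $\mu^{t-r}\asymp1$ when $0\le t-r\le5\tau$. Finally, Cauchy–Schwarz gives
$$\frac1n\sum_i\tau_i\|\nabla f_i(y_t)\|_*\le\tau_{\rm rms}\sigma_g+\tau N_t.\tag{7}$$

**Step 3: local drift and residuals.** Fix $t\ge0$, and let
$$\Xi=\Big(\chi+\frac1{\eta_g}\Big)\tau_{\rm rms}\sigma_g+\Big(\sqrt{\frac{1-\gamma}\gamma}+\frac1{\eta_g}\Big)\sigma\sqrt{\frac{\tau_{\rm rms}}K}.$$
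For $r\ge0$ in $(t-2\tau,t]$, the vector $x^{(i)}_{r,l}-x_{s_i(r)}$ consists of at most $K\tau_i$ steps, taken in rounds of $(t-3\tau,t]$. Its noise has norm at most $\nu_i=\eta\sigma\sqrt{K\tau_i}$. Since $\eta K=\alpha/\eta_g\le\alpha$, (6) and (7) give
$$\frac1{nK}\sum_{i,l}\|x^{(i)}_{r,l}-x_{s_i(r)}\|_*\lesssim\alpha\Xi+M_t.\tag{8}$$

Let $\rho=\sqrt{1-\gamma}$. At an upload of client $i$, the old residual $e$ is orthogonal to the noise of the period just completed. The new residual $e^+$ thus satisfies
$$\|e^+\|_*\le\rho\Big(\sqrt{\|e\|_*^2+\nu_i^2}+\eta K\sum_{r\text{ in the period}}\|u_r^i\|_*\Big).$$
The map $x\mapsto\rho\sqrt{x^2+\nu_i^2}$ is increasing and $\rho$-Lipschitz on $[0,\infty)$, with fixed point $\rho\nu_i/\sqrt\gamma$. By induction,
$$\|e_s^{(i)}\|_*\le\frac{\rho\nu_i}{\sqrt\gamma}+\eta K\sum_{0\le r<s_i(s)}\rho^{\lceil(s_i(s)-r)/\tau_i\rceil}\|u_r^i\|_* .$$
The weights sum to at most $\tau_i\rho/(1-\rho)\le2\chi\tau_i$. For $s\in(t-3\tau,t]$, each weight is $\lesssim\mu^{t-r}$, since $\rho\le e^{-\gamma/2}$. So (6) and (7) yield
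$$\eta_g\|\bar e_s\|_*\lesssim\alpha\Xi+M_t.\tag{9}$$

**Step 4: the displacement of the server.** Let $s\in(t-3\tau,t]$. In (4), the coefficients of $u^i_{s-m}$ have magnitude at most one and vanish for $m\ge2\tau$. Their sum is $\psi_i(s)-(\tau-1)/2$.

Replace every $u^i_{s-m}$ by $\nabla f_i(y_t)$. The cost is $\lesssim M_t$ for nonnegative rounds, by (6). Negative rounds occur only if $t<5\tau$, and they cost $\lesssim B_t+Y_t$. The first term of (4) becomes
$$\frac\alpha n\sum_i\psi_i(s)(\nabla f_i-\nabla f)(y_t)$$
plus a multiple of $\nabla f(y_t)$ of norm at most $\alpha\tau N_t$. Replacing $y_t$ by $y_{t'}$ in the displayed sum costs at most $\alpha\tau LW_t$. The noise in (4) has norm at most $\alpha\sqrt\tau\hat\sigma\le Y_t$.

Let $g_i=(\nabla f_i-\nabla f)(y_{t'})$, viewed in the Hilbert space of square-integrable random vectors. Then $|g|\le\sigma_g$. Together with (9), the estimates above give
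$$\|x_s-y_s\|_*\lesssim\alpha\|R_g(s)\|_*+\alpha\Xi+M_t.\tag{10}$$

Next, split
$$x^{(i)}_{r,l}-y_r=(x^{(i)}_{r,l}-x_{s_i(r)})+(x_{s_i(r)}-y_{s_i(r)})+(y_{s_i(r)}-y_r).$$
A given $s$ equals $s_i(r)$ for at most $\tau_i$ values of $r$, and only if $a_i(s)=0$. Hence (5), (8) and (10) imply
$$\bar z_t\lesssim\alpha A_g(t)+\alpha\Xi+M_t.\tag{11}$$
Since $\Pr[Z_i=m]\le1/\tau$, the definition of $v_t$ gives
$$E_t\lesssim L(\bar z_t+Y_t+B_t).\tag{12}$$

**Step 5: averaging over time.** Write $[h]=(\frac1T\sum_{t=0}^{T-1}h_t^2)^{1/2}$. The vectors $g_i$ are fixed on each window of $\tau^2$ rounds, and at most $2T/\tau^2$ windows meet $[0,T)$. By Lemmas 1 and 2, the sequences $\|R_g(t)\|_*$ and $A_g(t)$ both have $[\,\cdot\,]\lesssim\sqrt\Lambda\sigma_g$. Young's convolution inequality gives
$$[Q]\lesssim[\bar z],\qquad[Y]\lesssim\alpha\theta[V]+\alpha\sqrt\theta\hat\sigma,\qquad[W]\le\alpha\tau^2[V]+\alpha\tau\hat\sigma .$$
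Moreover, $[V]\le[N]+[E]$. Let $X=L[\bar z]+L[\|x_t-y_t\|_*]+[E]$. Combining (10) at $s=t$ with (11) and (12), we obtain
$$X\lesssim(\kappa+\alpha^2L^2\tau^3)([N]+X)+\alpha L(\sqrt\Lambda\sigma_g+\Xi)+L[B]+(\alpha L\sqrt\theta+\alpha^2L^2\tau^2)\hat\sigma .$$
The first coefficient is at most $c+c^2$, and the last is at most $2\sqrt{\alpha L}$. For small enough $c$, it follows that
$$X^2\le\tfrac12[N]^2+C\Big(\alpha^2L^2(\Lambda\sigma_g^2+\Xi^2)+\frac{\alpha^2L^2\tau^3H_0^2}T+\alpha L\hat\sigma^2\Big),\tag{13}$$
where $C$ is absolute.

**Step 6: descent.** The point $y_t$ is determined before round $t$, so $\mathbb E\langle\nabla f(y_t),\bar\zeta_t\rangle=0$. Smoothness and (3) give
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\alpha2(N_t^2+V_t^2-E_t^2)+\alpha^2L(V_t^2+\hat\sigma^2).$$
Since $\alpha L\le1/2$, summing over $t$ yields
$$[N]^2\le\frac{2(f(y_0)-\inf f)}{\alpha T}+X^2+2\alpha L\hat\sigma^2 .$$
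From $\|y_0-x_0\|\le\alpha\tau H_0$ and $\alpha L\tau\le1$, we get $f(y_0)-\inf f\lesssim\triangle+L\alpha^2\tau^2\sigma_g^2$. Also, $\alpha^2L^2\tau^3H_0^2\lesssim\triangle/\alpha+\alpha L\tau^2\sigma_g^2$. Inserting (13) shows that both $[N]^2$ and $X^2$ obey the bound of the theorem. Finally, $\mathcal E_T\le2[N]^2+2X^2$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal K(u,v)=\gcd(u,v)^2/\max(u,v)^2$.

**Upper bound.** We have $0\le G_{ij}\le\tau^2\mathcal K(\tau_i,\tau_j)$. It therefore suffices to bound $\sum_{i,j}c_ic_j\mathcal K(\tau_i,\tau_j)$ for nonnegative unit vectors $c$.

As in [17], let $X(p)$ be independent and uniform on the unit circle for primes $p$, and extend $X$ completely multiplicatively. The variables $X(a)$ are orthonormal. Put $D=\sum_ic_iX(\tau_i)$ and $S_y=\sum_{a\le y}X(a)$. Then
$$\mathbb E|DS_y|^2=\sum_{i,j}c_ic_j\,\#\{a,b\le y:a\tau_i=b\tau_j\}.$$
The count is positive once $y\ge\max(\tau_i,\tau_j)/\gcd(\tau_i,\tau_j)$. Hence
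$$\sum_{i,j}c_ic_j\mathcal K(\tau_i,\tau_j)\le\int_1^\infty\mathbb E|DS_y|^2\,\frac{2\,dy}{y^3}.\tag{14}$$
We have $|D|^2\le n$ and $\mathbb E|D|^2\le m$. With $\ell=\lceil\log(16n/m)\rceil$, Hölder's inequality gives
$$\mathbb E|DS_y|^2\le m(n/m)^{1/\ell}\|S_y\|_{2\ell}^2\le e\,m\|S_y\|_{2\ell}^2.\tag{15}$$

Let $\mathcal U$ be the set of positive integers with all prime factors at most $\ell^2$. Let $\mathcal R_z$ be the set of positive integers up to $z$ with all prime factors above $\ell^2$. Write $\omega(a)$ for the number of prime factors of $a$, counted with multiplicity. The number $r(a)$ of $\ell$-tuples from $\mathcal R_z$ with product $a$ is at most $\ell^{\omega(a)}$. For $v\in\mathcal R_z$, we have $\ell^{\omega(v)}\le\sqrt v$. Thus
$$\mathbb E\Big|\sum_{v\in\mathcal R_z}X(v)\Big|^{2\ell}=\sum_ar(a)^2\le\sum_ar(a)\ell^{\omega(a)}=\Big(\sum_{v\in\mathcal R_z}\ell^{\omega(v)}\Big)^\ell\le z^{3\ell/2}.$$
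Each $a\le y$ factors uniquely as $uv$ with $u\in\mathcal U$ and $v\in\mathcal R_{y/u}$. So $\|S_y\|_{2\ell}\le\sum_{u\in\mathcal U,\,u\le y}(y/u)^{3/4}$, and
$$\int_1^\infty\|S_y\|_{2\ell}^2\frac{2\,dy}{y^3}\le4\sum_{u,u'\in\mathcal U}\frac{(uu')^{-3/4}}{\sqrt{\max(u,u')}}\le8\sum_{u\in\mathcal U}u^{-5/4}\sum_{u'\le u}u'^{-3/4}\le32\sum_{u\in\mathcal U}\frac1u .$$
The last sum equals $\prod_{p\le\ell^2}(1-1/p)^{-1}$, which is $\lesssim\log\ell$ by Mertens' theorem. With (14) and (15), this proves the upper bound.

**Lower bound.** Let $N=\lfloor n/m\rfloor$. We first find a set $\mathcal A$ of at most $N$ positive integers, all within a factor $4$ of each other, such that
$$\sum_{u,v\in\mathcal A}\mathcal K(u,v)\gtrsim|\mathcal A|\log\log(16N).\tag{16}$$
For bounded $N$, a singleton suffices. For large $N$, put $y=\lfloor\sqrt{\log N}\rfloor$. Following Gál, consider the set $\mathcal D$ of integers $\prod_{p\le y}p^{e_p}$ with $0\le e_p<4y^2$. It has at most $(4y^2)^y\le N$ elements.

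A fraction at least $(1-1/(2y))^y\ge1/2$ of its elements $u$ have all exponents in $[y,4y^2-y)$. Take such a $u$ and coprime $a,b\le y$ with $b/2<a<b$. Then $v=ua/b$ lies in $\mathcal D$, and $\mathcal K(u,v)=b^{-2}$. With $\varphi$ denoting Euler's function, these pairs have total weight at least
$$\frac{|\mathcal D|}2\sum_{3\le b\le y}\frac{\varphi(b)}{2b^2}\gtrsim|\mathcal D|\log y .$$
Partition $\mathcal D$ by the intervals $[4^{j+\vartheta},4^{j+1+\vartheta})$, $j\in\mathbb Z$, with $\vartheta$ uniform in $[0,1)$. Each of these pairs stays in one class with probability at least $1/2$. So some class of some partition satisfies (16).

Give each period $2nu$, $u\in\mathcal A$, to $m$ clients, and let $\tau=2n\max\mathcal A$. Give the remaining clients distinct unused periods in $[\tau/4,\tau]$. Among the first $m|\mathcal A|$ clients, $G_{ij}\gtrsim\tau^2\mathcal K(\tau_i,\tau_j)$. Testing $G$ on their indicator vector gives $\lambda_{\max}(G)\gtrsim m\tau^2\log\log(16N)$. ∎

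## Appendix D: Proof of Theorem 3

It suffices to obtain each of the two terms on a separate instance. Let $h_b$ be the convex, $L$-smooth function with $h_b(0)=0$ and $h_b'(q)=\max\{-b,\min\{Lq,b\}\}$. Let $\mathbf e_1$ be the first basis vector.

### A. The Optimization Term

Set $b^2=\frac14\min\{\triangle/(\alpha T),L\triangle\}$. Take $f_i(x)=h_b(\langle\mathbf e_1,x\rangle)$ for all $i$, and $x_0=(\triangle/b)\mathbf e_1$. The initial gap is at most $\triangle$. Every update is a multiple of $\mathbf e_1$, so Top$_k$ is exact.

The server moves by at most $\alpha bT\le\triangle/(4b)$. Its first coordinate stays at least $3\triangle/(4b)\ge b/L$. Hence $\mathcal E_T=b^2$.

### B. Reduction to a Forced Oscillation

Partition the clients into groups $C_1,C_2,C_3$ whose sizes differ by at most one. Each size lies in $[n/5,n/2]$. For a unit vector $v$, take $x_0=0$ and
$$f_i(x)=\langle g_i,x\rangle+\mathbf 1[i\in C_3]\,h_b(\langle v,x\rangle),$$
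where $\sum_ig_i=0$, $|g|\le\sigma_g/2$ and $b\le\sigma_g$. Assumptions 1 and 2 hold, and $\|\nabla f(x)\|\ge|h_b'(\langle v,x\rangle)|/5$.

Let $p_t=\langle v,x_t\rangle/\alpha$. Summing the messages and using $\sum_ig_i=0$ gives, for $t\ge\tau$,
$$p_t=\frac1n\sum_ia_i(t)\langle v,g_i\rangle-\frac{\langle v,\bar e_t\rangle}{\eta K}+\Phi_t .\tag{17}$$
Here $\Phi_t$ is the accumulated contribution of $h_b'$. Since $|h_b'|\le b$, we have $|\Phi_t-\Phi_s|\le b(|t-s|+\tau)$ for all learning rates.

**Claim.** There are an absolute $c_1>0$ and numbers $P$ and $b_0\in(0,1]$, depending only on the periods, $k$ and $d$, with the following property. For some partition, offsets, $g$ and $v$, and for all $b\le b_0\sigma_g$, all learning rates and all integers $q\ge1$,
$$\sum_{qP\le t<(q+1)P}p_t^2\ge c_1P\,\Gamma\sigma_g^2 .\tag{18}$$

Assume the claim. Let $a_0=b_0/\sqrt{c_1P\Gamma}$, $a=\min\{\alpha L,a_0\}$ and $b=a\sqrt{c_1P\Gamma}\,\sigma_g$. On each window,
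$$\sum_th_b'(\alpha p_t)^2\ge\min\Big\{a^2\sum_tp_t^2,\ b^2\Big\}=c_1Pa^2\Gamma\sigma_g^2 .$$
For $T\ge T_0=4P$, complete windows cover at least half of $[0,T)$. This gives the second term of the theorem. We now prove the claim in two cases.

### C. Oscillation Caused by Delay: $\Lambda\ge\Gamma/2$

Since $G$ is positive semidefinite, $\lambda_{\max}(G)$ is at most the sum of the largest eigenvalues of its three diagonal blocks. Label the groups so that the block of $C_1$ has an eigenvalue at least $n\Lambda/3$.

Take $v=\mathbf e_1$ and $g_i=\beta_i\mathbf e_1$. On $C_1$, let $(\beta_i)$ be a corresponding eigenvector with squared norm $n\sigma_g^2/8$. Outside $C_1$, let $\beta_i$ be the constant that makes the total zero. Since $|C_1|\le n/2$, we have $|g|\le\sigma_g/2$. Top$_k$ is again exact.

Give $C_1$ offset zero and all other clients a common offset $o$. The cross term between these two sets in $\mathcal V(g)$ averages to zero over $o$. So Lemma 1 gives $\mathcal V(g)\ge\Lambda\sigma_g^2/288$ for some $o$.

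Take $P=2\tau^2$. On a window, (17) shows that $p_t$ equals $\langle v,R_g(t)\rangle$ plus a constant, up to an error of at most $3b\tau^2$. By Lemma 1,
$$\Big(\sum_tp_t^2\Big)^{1/2}\ge\tau\sqrt{\mathcal V(g)}-3\sqrt2\,b\tau^3 .$$
Thus (18) holds when $b_0$ is a small absolute multiple of $\sqrt\Lambda/\tau^2$. This gives $a_0\asymp\tau^{-3}$ and $T_0\asymp\tau^2$, and it covers $k=d$.

### D. Oscillation Caused by EF: $\chi^2\tau_{\rm rms}^2>\Gamma/2$

**Construction.** Use zero offsets. Let $C_1$ contain the largest periods, so that $\frac1n\sum_{i\in C_1}\tau_i^2\ge\tau_{\rm rms}^2/5$. Put
$$(m,k')=\begin{cases}(\lfloor d/(2k)\rfloor,\ k)&\text{if }k\le d/2,\\(1,\ d-k)&\text{if }k>d/2.\end{cases}$$
In both cases $m\sqrt{k'/k}\ge\chi/4$. Choose disjoint sets of $mk$ *fast* coordinates and $mk'$ *slow* coordinates, with indicator vectors $\mathbf 1_{\rm f}$ and $\mathbf 1_{\rm s}$. Let $v=\mathbf 1_{\rm s}/\sqrt{mk'}$.

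Let $P\ge4m^3\tau$ be a common multiple of the periods, and put $N_i=P/\tau_i$. For $i\in C_1$, set
$$g_i=\beta\tau_i(\mathbf 1_{\rm f}+\delta_i\mathbf 1_{\rm s}),\qquad\delta_i=\frac m{N_i-1/2}<1,\qquad\beta=\frac{\sigma_g}{5\tau_{\rm rms}\sqrt{mk}} .$$
The clients in $C_2$ share equally the negative of the fast part of $\sum_{i\in C_1}g_i$. Those in $C_3$ share the negative of its slow part. The group sizes are within a factor $2$ of each other, so each group contributes at most $2\beta^2mk\tau_{\rm rms}^2$ to $|g|^2$. Hence $|g|\le\sigma_g/2$.

**The residual of a client in $C_1$.** Its loss is linear, so its residual does not depend on the model. Measure the residual in units of $-\eta K\beta\tau_i^2$. Each upload adds $1$ to every fast coordinate and $\delta_i$ to every slow coordinate. It then resets $k$ largest coordinates to zero.

After the first $m$ uploads, the fast residuals take each value $0,\dots,m-1$ exactly $k$ times. Call this the *regular state*. From this state, the next upload sees fast values $1,\dots,m$. If all slow values are below $m$, it returns to the regular state. A slow coordinate first exceeds $m$ exactly $N_i$ uploads after it was zero, and before that it is strictly below $m$.

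Suppose that an upload from the regular state sees at least $k'$ slow values in $(m,m+1)$, with all other slow values below $m$. It sends $k'$ slow coordinates. We check that $m$ further uploads restore the regular state, provided all slow values stay below $m+1$.

- If $k'=k$, the fast residuals are now $1,\dots,m$. Each of the next $m$ uploads sends the $k$ fast coordinates that have reached $m+1$. After the last of these, the state is regular.
- If $k'<k$, then $m=1$ and all slow coordinates have just been reset. The next upload sends all fast coordinates.

The slow coordinates therefore leave in $m$ groups. Group $j\in\{0,\dots,m-1\}$ first leaves at upload $N_i+j(m+1)$. The proviso holds because $N_i\ge4m^3$ implies $(N_i+m^2)\delta_i<m+1$. Since $N_i>m(m+1)$, the state is regular whenever a group next crosses $m$. By induction, group $j$ leaves exactly at the uploads $qN_i+j(m+1)$, $q\ge1$.

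These uploads occur at the times $qP+j(m+1)\tau_i$. So all clients in $C_1$ release their slow residuals within $m^2\tau$ rounds after each positive multiple of $P$.

**Size of the oscillation.** In this paragraph, $O(\cdot)$ may depend on the periods, $k$ and $d$, and on nothing else. Let $t=qP+r$ with $m^2\tau\le r<P$. In the units above, each slow residual of a client in $C_1$ equals $mr/P+O(1/P)$. These clients therefore contribute $Hr/P+O(\sigma_g/P)$ to the second term of (17), where
$$H=\beta m\sqrt{mk'}\,\frac1n\sum_{i\in C_1}\tau_i^2\ge\frac{\chi\tau_{\rm rms}\sigma_g}{100}.$$

Clients in $C_2$ have no slow residual. The gradients of clients in $C_3$ have norm $O(\sigma_g/P+b)$ everywhere. By contraction, their residuals have norm $O(\eta K(\sigma_g/P+b))$. The first term of (17) is $O(\sigma_g/P)$. Altogether,
$$p_{qP+r}=\Phi_{qP}+H\frac rP+O\Big(\frac{\sigma_g}P+bP\Big),\qquad m^2\tau\le r<P .$$
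The variance of $r/P$ over this range tends to $1/12$ as $P\to\infty$. Fix $P$ large and then $b_0$ small. Whatever the value of $\Phi_{qP}$, the sum in (18) is then at least $PH^2/20\gtrsim P\,\Gamma\sigma_g^2$. This proves the claim and the theorem. ∎
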